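# Quantitative Weak Convergence under Bounded Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Langevin-like recursions, including stochastic gradient descent, whose noise variables are only $r$-wise independent. For smooth coefficients, the law of an iterate is within $O(1/\sqrt r)$ in $W_2$ of its law under independent noise. This rate is optimal and uniform in the stepsize. The noise may be non-Gaussian, position-dependent and degenerate. The bound is uniform in time if the dynamics contract in a moment of order $Cd$, where $d$ is the dimension, while contraction in a moment of order $cd$ is not enough. When every update is a contraction, we also determine the dependence on $d$ up to a logarithm.

## 1 Introduction

Stochastic gradient descent (SGD) and Langevin sampling are both recursions of the form
$$x_{k+1}=x_k-\delta\nabla U(x_k)+\sqrt{2\delta}\,T_{\eta_k}(x_k),$$
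where $\delta$ is a stepsize and $T$ is centered noise. Cheng, Bartlett and Jordan [1] proved a quantitative Central Limit Theorem (CLT) for such recursions. When the $\eta_k$ are independent and $\delta$ is small, the law of a single noise variable matters only through its covariance.

We ask the corresponding question about the *joint* law of the noise. Suppose we know only that any $r$ of the variables $\eta_k$ are independent. Does this determine the distribution of the output?

For a sum, the method of moments applies. For a nonlinear recursion, the moments of $x_k$ involve all the noise variables at once. The process need not be Markov, and the accumulated noise need not be a martingale. Indeed, the first $r$ noise variables may determine all the others, although the process needs about $1/\delta\gg r$ steps to move a unit distance.

**Theorem 1 (Informal).** *Let $p_k$ and $p_k^\circ$ be the laws of $x_k$ under $r$-wise independent and independent noise. For smooth coefficients and bounded $k\delta$,*
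$$W_2(p_k,p_k^\circ)\le C/\sqrt r,$$
*with $C$ independent of $\delta$. Under a contraction condition, the same holds for all $k$. The rate cannot be improved.*

Thus the diffusion limit survives whenever $r\to\infty$, however slowly. If $p^*$ is the invariant law of the diffusion, any bound on $W_2(p_k^\circ,p^*)$ transfers to $p_k$ at an additional cost of $C/\sqrt r$. This has the same order as the error in the classical CLT with $r$ summands.

## 2 Related Work

For independent noise, [1] obtains the rate $\tilde O(\sqrt\delta)$ in $W_2$, and [2] treats nonconvex potentials in $W_1$. For normalized sums of $k$ independent vectors bounded by $\beta$, the optimal $W_2$ rate is $\beta\sqrt{d/k}$ up to logarithms [3, 4]. Liu [5] studies Langevin sampling with quasi-random inputs, under discrepancy assumptions.

No fixed order of independence implies the classical CLT [6]. For thresholds of a sum, the error under $r$-wise independence is of order $r^{-1/2}$ up to logarithms [7, 8]. There are extensions to functions of several sums and to polynomials of fixed degree [9, 10, 11]. The iterate $x_k$ belongs to neither class.

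The closest technique is that of Forbes and Kelley [12], which builds on [13]. They show that bounded independence *plus fresh noise* fools finite-state recursions, with an error that grows with the number of steps and states. We use their decomposition by degree, and Theorem 2 below combines their argument with a coupling. Our main result, Theorem 4, must remove the fresh noise and both losses.

To remove the dependence on the number of steps, we adapt the discrete rough path estimates of Davie [14] and the sewing argument of Gubinelli [15]. See [16] for their qualitative counterpart in invariance principles. To remove the dependence on the number of states, we introduce an induction on spatial scales. It bounds how strongly the present state can be correlated with the future noise.

## 3 Definitions and Assumptions

We allow a general drift $b$ in place of $-\nabla U$. From a deterministic $x_0\in\mathbb R^d$, let
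$$x_{i+1}=F_{\eta_i}(x_i),\qquad F_\eta=G+\sqrt{2\delta}\,T_\eta,\qquad G(x)=x+\delta b(x),\tag{1}$$
for $0\le i<k$. Each $\eta_i$ has law $q$ on a space $\Omega$. The coefficients are measurable and may depend on $\delta$.

**Assumption 1.** For all $x$ and $\eta$, we have $\int T_{\eta'}(x)\,q(d\eta')=0$ and $|T_\eta(x)|\le\beta$.

A law $\nu$ on $\Omega^k$ is *$r$-wise independent* if its marginals on at most $r$ coordinates agree with those of $q^{\otimes k}$. We write $p_k$ and $p_k^\circ$ for the laws of $x_k$ under $\nu$ and $q^{\otimes k}$.

### 3.1 Basic Notation

Vectors and tensors carry Euclidean norms, and $\langle x\rangle=1+|x|$. The symbols $\mathbb E$ and $\|\cdot\|_p$ refer to independent noise unless stated otherwise. Integration of $\eta_i$ alone is denoted $\mathbb E_i$. For $\Phi\ge0$, put
$$\overline{\mathbb E}_r\Phi=\sup\{\mathbb E_\nu\Phi:\nu\text{ is $r$-wise independent}\}.$$

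A function of the noise has *degree at most $l$* if it is a sum of bounded functions of at most $l$ coordinates each. If $g$ has degree at most $r$, then $\mathbb E_\nu g=\mathbb Eg$. Every bounded $g$ has the Hoeffding decomposition
$$g=\sum_Sg_S,\qquad g_S=\prod_{i\in S}(1-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\,g,\qquad g^{(l)}=\sum_{|S|=l}g_S.$$
It holds at every point of $\Omega^k$, and its terms are orthogonal under $q^{\otimes k}$.

For a finite family $u=(u_c)$ of possibly random functions on $\mathbb R^d$, regarded as one vector-valued function, set
$$[u]_j=\max_{1\le a\le j}\ \sup_x\ \langle x\rangle^{-1}\|D^au(x)\|_2.$$

## 4 Main Results and Discussion

We first treat updates that contract for every value of the noise, and then general position-dependent noise.

### 4.1 Homogeneous Noise and Contracting Updates

**Assumption 2.** Every $F_\eta$ is $(1-m\delta)$-Lipschitz, where $0<m\delta<1$.

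This holds if $T_\eta$ does not depend on $x$, $b=-\nabla U$, $mI\preceq\nabla^2U\preceq LI$ and $\delta<1/L$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose Assumptions 1 and 2 hold, $r\ge2$, and $r\ge Cd\ell$, where $\ell=\log(r/(m\delta))$. Then, for every $k$ and every $r$-wise independent law,*
$$W_2(p_k,p_k^\circ)\le C\beta\sqrt{\frac{d\ell}{mr}}.$$

#### 4.1.1 Relation to the Central Limit Theorem

For a quadratic potential, $x_k$ is a weighted sum. Theorem 2 then has the form of the CLT of [3, 4], with $r$ replacing the number of summands. Its joint dependence on $d$ and $r$ is sharp up to $\sqrt\ell$.

**Theorem 3.** *Let $b(x)=-x$ and $x_0=0$, and let $T_\eta=\eta$ be uniform on $\{-1,1\}^d$, so that $\beta=\sqrt d$. Let $r\ge d$. If $\delta$ is small enough and $k\delta$ is large enough, some $r$-wise independent law satisfies*
$$W_1(p_k,p_k^\circ)\ge c\,\beta\sqrt{d/r},$$
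*where $c>0$ is absolute.*

### 4.2 Inhomogeneous Noise

We now drop Assumption 2.

**Assumption 3.** For some integer $n\ge d+4$, the coefficients are $C^n$. Moreover, $|x_0|$, $|b(0)|$ and $\beta$ are at most $L$, and $|D^jb|,|D^jT_\eta|\le L$ for $1\le j\le n$.

The next condition is used only for bounds that are uniform in time.

**Assumption 4 (contraction of order $p$).** For some $m>0$ and all $x,v$,
$$v\cdot Db(x)v+(p-1)\,\mathbb E|DT_\eta(x)v|^2\le-m|v|^2.$$

**Theorem 4.** *Suppose Assumptions 1 and 3 hold, and either*

*(a) $k\delta\le L$, or*

*(b) Assumption 4 holds with $p=4n$, and $k$ is arbitrary.*

*There are $C,r_0,\delta_0>0$, depending only on $d,n,L$ and, in case (b), on $m$, such that for $\delta\le\delta_0$, $r\ge r_0$ and every $r$-wise independent $\nu$,*
$$W_2(p_k,p_k^\circ)\le Cr^{-1/2}.\tag{2}$$
*Moreover, for integers $1\le s\le n$ and $f\in C^s$,*
$$|\mathbb E_\nu f(x_k)-\mathbb Ef(x_k)|\le C[f]_s\,r^{-s/2}.\tag{3}$$

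No ellipticity is assumed, and case (a) needs no convexity. The example of Theorem 3 attains the order of (2), and of (3) for every $s$.

#### 4.2.1 The stochastic gradient example

Let $\mathcal R=\mathbb E\mathcal R_\eta$ be a strongly convex loss with minimizer $0$. Dividing the SGD iterates by $\sqrt\delta$, as in [1], gives (1) with
$$b(x)=-\delta^{-1/2}\nabla\mathcal R(\sqrt\delta x),\qquad T_\eta(x)=2^{-1/2}(\nabla\mathcal R-\nabla\mathcal R_\eta)(\sqrt\delta x).$$
Suppose that the gradient noise and the derivatives of $\mathcal R_\eta$ of orders $2,\dots,n+1$ are bounded. Then $DT_\eta=O(\sqrt\delta)$, so case (b) applies for small $\delta$ and bounded $x_0$, even if individual losses are nonconvex. Any $O(\epsilon^{-2})$-wise independent rule for selecting data therefore reproduces the law of the rescaled iterate to accuracy $\epsilon$, at every time.

#### 4.2.2 How much contraction is needed

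For small $\delta$, Assumption 4 with $p=2$ gives the $W_2$ contraction used in [1]. Theorem 4 asks for $p=4(d+4)$ when $n=d+4$. This linear growth in $d$ is necessary. Without it, bounded independence can reverse the sign in the limiting Gibbs law.

**Theorem 5.** *There is an absolute $c>0$ such that the following holds for all large $d$. For each small $\delta$, there is a recursion satisfying Assumptions 1 and 3 with constants independent of $\delta$, and Assumption 4 with $m=1$ and $p=cd$. There are also laws $\pi_\delta^\pm$ on the unit sphere such that:*

1. *As $k\to\infty$, $p_k^\circ\to\pi_\delta^+$ in total variation.*
2. *For every $r$, there are $r$-wise independent laws $\nu_k$ under which $p_k\to\pi_\delta^-$ in total variation.*
3. *As $\delta\to0$, $\pi_\delta^\pm$ converges weakly to the law with density proportional to $e^{\pm e_1\cdot x}$.*

## 5 Proof of Main Theorems

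We prove the upper bounds here. Auxiliary lemmas are in Appendix A, and Theorems 3 and 5 are proved in Appendix B.

For a test function $f$, define
$$K_iu=u\circ F_{\eta_i},\qquad P=\mathbb E_iK_i,\qquad \Delta_i=K_i-P,\qquad u_i=K_i\cdots K_{k-1}f.$$
Then $u_k=f$ and $u_0(x_0)=f(x_k)$. Since $u_{i+1}$ does not involve $\eta_i$,
$$u_i^{(l)}=Pu_{i+1}^{(l)}+\Delta_iu_{i+1}^{(l-1)},\qquad u_{i+1}^{(-1)}=0.\tag{4}$$

### 5.1 Proof of Results for Contracting Updates

**Proof of Theorem 2.** Put $\alpha=m\delta$ and measure lengths in units of $\beta\sqrt{2/m}$. Then $F_\eta=G+\xi_\eta$ with $|\xi_\eta|\le\sqrt\alpha$, and $G=\mathbb EF_\eta$ is $(1-\alpha)$-Lipschitz.

Every trajectory stays within $\alpha^{-1/2}$ of $\bar x_i=G^i(x_0)$. Let $N=\lceil\ell/\alpha\rceil$. If $k>N$, restarting from $\bar x_{k-N}$ changes $x_k$ by at most $1/r$. We may therefore assume $k\le N$.

Let $\rho=Ad\ell/r\le1/2$, where $A$ is a large absolute constant, and let $\theta=1-\rho$. Independently for each $i$, let $\eta_i'$ equal $\eta_i$ with probability $\theta$ and a fresh sample otherwise. Set $y_0=x_0$ and
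$$y_{i+1}=\operatorname{round}\big(G(y_i)+\theta^{-1}\xi_{\eta_i'}(y_i)\big),$$
where rounding is to a cubic grid of mesh $\alpha/(r\sqrt d)$.

Given the entire sequence $\eta$ and $y_i$, the vector $\theta^{-1}\xi_{\eta_i'}(y_i)$ has mean $\xi_{\eta_i}(y_i)$ and variance at most $6\rho\alpha$. Under any law of $\eta$, the root mean square distance $e_i$ between $x_i$ and $y_i$ thus satisfies
$$e_{i+1}\le\big((1-\alpha)^2e_i^2+6\rho\alpha\big)^{1/2}+\alpha/r.$$
By induction, $e_i\le\sqrt{6\rho}+1/r$.

It remains to compare the two laws of $y_k$. Since $|y_i-\bar x_i|\le3\alpha^{-1/2}$, each $y_i$ ranges over a deterministic set of at most $e^{Cd\ell}$ points. Apply (4) to the rounded maps, with $f$ an indicator. Given $\eta$, the transition operator of $y_i$ is $P+\theta\Delta_i$. For $M=\lfloor r/2\rfloor$ and $w_i=\sum_{l<M}\theta^lu_i^{(l)}$, we obtain
$$(P+\theta\Delta_i)w_{i+1}-w_i=\theta^M\Delta_iu_{i+1}^{(M-1)}.$$
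At each fixed point, the square of $\Delta_iu_{i+1}^{(M-1)}$ has degree at most $r$ and mean at most one. Also $\mathbb E_\nu w_0(x_0)=\mathbb Ef(y_k)$. Telescoping, and summing over the possible states, gives
$$|\mathbb E_\nu f(y_k)-\mathbb Ef(y_k)|\le\theta^MNe^{Cd\ell}\le\alpha/r$$
for $A$ large. The two laws of $y_k$ are supported in a set of diameter $6\alpha^{-1/2}$, so their $W_2$ distance is at most $6/\sqrt r$. The triangle inequality finishes the proof. ∎

### 5.2 Proof of Results for Inhomogeneous Noise

Here and in Appendix A, constants depend only on the parameters listed in Theorem 4.

For $0<\varepsilon\le1$ and $z\in\varepsilon\mathbb Z^d$, let $Q_z=z+[0,\varepsilon)^d$. The central quantity is
$$\mathcal N_r(\varepsilon)=\max_{i\le k}\sum_{z\in\varepsilon\mathbb Z^d}\langle z\rangle^2\,\overline{\mathbb E}_r\mathbf 1\{x_i\in Q_z\}.$$
The supremum over noise laws is taken separately for each cell, so moment bounds alone give only $O(\varepsilon^{-d})$. We will obtain $O(1)$ when $r\ge C\varepsilon^{-2}$. The argument rests on the following approximation lemma.

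**Lemma 1.** *There are constants $r_1,C$ with the following property. Let $1\le s\le n$, and let $M\ge\max\{n,\varepsilon^{-2}\}$ be an integer. Let $f=(f_c)$ be a finite deterministic family with*
$$[f]_j\le\varepsilon^{-(j-s)_+}\qquad(1\le j\le n).$$
*There are functions $w_c$ of degree at most $2M$ such that $\mathbb Ew_c=\mathbb Ef_c(x_k)$, $\mathbb Ew_c^2\le\mathbb Ef_c(x_k)^2$, and, for every $r$,*
$$\sum_c\overline{\mathbb E}_{r+4M+r_1}\big(f_c(x_k)-w_c\big)^2\le\frac{C\varepsilon^{2s}}{(M\varepsilon^2)^2}\,\mathcal N_r(\varepsilon).$$

**Proof of Theorem 4.**

*Step 1: induction on scales.* Fix $\psi\in C_c^\infty$ equal to one on $[0,1]^d$, and put
$$f_z(x)=\varepsilon\langle z\rangle\,\psi\big((x-z)/\varepsilon\big),\qquad z\in\varepsilon\mathbb Z^d.$$
The supports have bounded overlap. Up to a fixed factor, every finite subfamily therefore satisfies the hypothesis of Lemma 1 with $s=1$. Apply the lemma at any horizon $i\le k$, and use
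$$\varepsilon^2\langle z\rangle^2\mathbf 1\{x_i\in Q_z\}\le2w_z^2+2\big(f_z(x_i)-w_z\big)^2.$$
Each $w_z^2$ has degree at most $4M$. Moreover,
$$\sum_z\mathbb Ew_z^2\le C\varepsilon^2\,\mathbb E\langle x_i\rangle^2\le C\varepsilon^2.$$
Hence
$$\mathcal N_{r+4M+r_1}(\varepsilon)\le C+C(M\varepsilon^2)^{-2}\mathcal N_r(\varepsilon).\tag{5}$$
Each cell of side $2\varepsilon$ contains $2^d$ cells of side $\varepsilon$, so also
$$\mathcal N_r(\varepsilon)\le C\mathcal N_r(2\varepsilon).\tag{6}$$

Lemma 5 and Markov's inequality give a constant $R_0$ with $\mathcal N_{R_0}(1)\le C$. Set
$$M_j=A4^j,\qquad R_j=R_{j-1}+4M_j+r_1.$$
For a sufficiently large integer constant $A$, (5) and (6) give
$$\mathcal N_{R_j}(2^{-j})\le C+\tfrac12\mathcal N_{R_{j-1}}(2^{1-j}).$$
These quantities are therefore bounded. Using (6) once more,
$$\mathcal N_{R_{j-1}}(2^{-j})\le C,\qquad R_j\le C4^j.\tag{7}$$

*Step 2: smooth test functions.* Let $r\ge r_0:=R_1$, and take the largest $j$ with $R_j\le r$. Then $\varepsilon=2^{-j}\le Cr^{-1/2}$.

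Suppose $[f]_s\le1$. Convolve $f$ at scale $\varepsilon$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,s-1$ vanish. The result satisfies
$$|f-f_\varepsilon|\le C\varepsilon^s\langle x\rangle,\qquad [f_\varepsilon]_a\le C\varepsilon^{-(a-s)_+}\quad(1\le a\le n).$$
Lemma 1 and (7) give $w$ with $\mathbb E_\nu w=\mathbb Ef_\varepsilon(x_k)$ and $\mathbb E_\nu|f_\varepsilon(x_k)-w|\le C\varepsilon^s$. Together with Lemma 5, this proves (3).

*Step 3: transport.* We use the comparison of $W_2$ with the second Zolotarev distance [17, 18], and include a proof. An optimal coupling of $p_k$ and $p_k^\circ$ is supported on pairs with $y\in\partial\varphi(x)$, for a closed convex function $\varphi$. The proximal map of $\varphi$ is a firmly nonexpansive gradient. Hence there is a function $f$ whose gradient
$$\nabla f(z)=\operatorname{prox}_\varphi(2z)-z$$
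is 1-Lipschitz. For coupled pairs, $\nabla f((x+y)/2)=(x-y)/2$. Integrating along the segment gives
$$f(x)-f(y)\ge\tfrac14|x-y|^2.$$
Every such pair also satisfies $|\nabla f(0)|\le|x|+|y|$, so $|\nabla f(0)|\le C$ by Lemma 5. Applying (3) with $s=2$ to mollifications of $f$ yields $W_2^2(p_k,p_k^\circ)\le C/r$. ∎

The proof of Lemma 1 uses the following substitute for independence of past and future.

**Lemma 2.** *Let $\Phi,g\ge0$ depend on disjoint sets of coordinates, and let $g$ have degree at most $l$. Then*
$$\overline{\mathbb E}_{r+l}[\Phi g]\le\overline{\mathbb E}_r[\Phi]\ \mathbb Eg.$$

**Proof.** Let $\nu$ be $(r+l)$-wise independent. If $\mathbb Eg=0$, then $g=0$ $\nu$-almost surely. Otherwise, $g\nu/\mathbb Eg$ is a probability law. If $h$ is a bounded function of at most $r$ of the coordinates used by $\Phi$, then $\mathbb E_\nu[hg]=\mathbb Eh\,\mathbb Eg$. Those coordinates are thus $r$-wise independent under the new law. Replace all other coordinates by independent samples. ∎

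We also remove the unbounded drift by a change of frame. Fix a starting index $a$. For $0\le(i-a)\delta\le1$, put $H_i=G^{i-a}$ and $y_i=H_i^{-1}(x_i)$. Then $y_{i+1}=y_i+V_i(y_i)$, where
$$V_i(y)=H_{i+1}^{-1}\big(H_{i+1}(y)+\sqrt{2\delta}\,T_{\eta_i}(H_i(y))\big)-y.$$
For small $\delta$, discrete Gronwall estimates bound $H_i^{\pm1}(0)$ and the derivatives of $H_i^{\pm1}$ of orders $1,\dots,n$. Taylor's formula and Assumption 1 then give the global bounds
$$\|V_i\|_{C^{n-2}}\le C\sqrt\delta,\qquad\|\mathbb EV_i\|_{C^{n-2}}\le C\delta.\tag{8}$$
Set $V_i=0$ for $i\ge k$. For an interval $I=[i,i')$ of indices, write $|I|=(i'-i)\delta$ and $V_I=\sum_{l\in I}V_l$. Define
$$\Gamma_I(z)=1+\sup\left(\frac{|y_{i'}-y_i|}{|I|^{1/2}}+\frac{|y_{i'}-y_i-V_I(y_i)|}{|I|}\right),\tag{9}$$
where the supremum is over all starting values $y_i\in z+[0,1]^d$.

**Proof of Lemma 1.**

*Step 1: an exact identity.* Define
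$$W_i=\sum_l\min\{1,(2-l/M)_+\}\,u_i^{(l)},\qquad v_i=\sum_{M\le l<2M}u_i^{(l)},$$
and take $w=W_0(x_0)$. The claims about its degree, mean and second moment follow from orthogonality. By (4), $K_iW_{i+1}-W_i=M^{-1}\Delta_iv_{i+1}$. Thus, for every noise sequence,
$$f(x_k)-w=\frac1M\sum_{i<k}(\Delta_iv_{i+1})(x_i).\tag{10}$$

*Step 2: estimates under independent noise.* Put $\omega_i=e^{-\lambda(k-i)\delta/2}$, with $\lambda$ from Lemma 3. We claim that
$$[v_i]_j\le C\varepsilon^{s-j}\omega_i\qquad(1\le j\le n).\tag{11}$$
Let $e=(s-j)_+$. For any bounded $g$,
$$\sum_{|S|=e}\Big\|\prod_{l\in S}(1-\mathbb E_l)g\Big\|_2^2=\sum_l\binom le\|g^{(l)}\|_2^2.$$
Applying $1-\mathbb E_l$ to $u_i$ replaces $K_l$ by $\Delta_l$. By Lemma 3, making $e$ such replacements gives a function whose seminorm $[\,\cdot\,]_j$ is at most
$$C\delta^{e/2}\omega_i^2[f]_{j+e}.$$
There are at most $(k-i)^e$ choices, and $\binom le\ge cM^e$ for $l\ge M$. It follows that $[v_i]_j\le CM^{-e/2}\omega_i[f]_{j+e}$, which proves (11).

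Partition the indices into blocks of equal duration $h$. If $\delta>\varepsilon^2$, use single steps. Otherwise, take the largest $h\le\varepsilon^2$ for which $h/\delta$ is a power of two. In both cases, $\varepsilon^2/2<h\le1$.

Fix a block $B$, use the frame based at its first index $a$, and write $\omega=\omega_a$. Put $Z_i=(\Delta_iv_{i+1})\circ H_i$ for $i<k$, and $Z_i=0$ afterwards. For an interval $I\subset B$, define
$$Z_I=\sum_{i\in I}Z_i,\qquad Z_I'=\sum_{l,i\in I,\ l<i}DZ_i\,V_l.$$
These fields have degree at most $2M+1$ and involve no noise from before $I$.

By Lemma 3 and (11), $\|D^jZ_i(y)\|_2\le C\sqrt\delta\,\varepsilon^{s-1-j}\omega\langle y\rangle$ for $j<n$. The $Z_i$ are orthogonal, since $\mathbb E_iZ_i=0$ and later terms do not involve $\eta_i$. In $Z_I'$, group the terms by $l$ and split $V_l$ into its mean and its centered part. The centered terms are orthogonal for the same reason, and (8) controls the means. Therefore
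$$\begin{aligned}\|D^jZ_I(y)\|_2&\le C|I|^{1/2}\varepsilon^{s-1-j}\omega\langle y\rangle&&(0\le j\le d+2),\\ \|D^jZ'_I(y)\|_2&\le C|I|\,\varepsilon^{s-2-j}\omega\langle y\rangle&&(0\le j\le d+1).\end{aligned}\tag{12}$$

*Step 3: evaluation along the dependent trajectory.* Take $r_1$ to be two plus the degree supplied by Lemma 4 for the power $d+7$. For a family $X=(X_c)$, write
$$\|X\|_*=\Big(\sum_c\overline{\mathbb E}_{r+4M+r_1}X_c^2\Big)^{1/2}.$$
This satisfies the triangle inequality. Since the frame is deterministic and bi-Lipschitz, for $i\in B$ with $i\le k$ we have
$$\sum_z\langle z\rangle^2\,\overline{\mathbb E}_r\mathbf 1\{y_i\in Q_z\}\le C\mathcal N_r(\varepsilon).\tag{13}$$
We will use Sobolev's inequality in the form
$$\sup_{Q_z}|g|^2\le C\sum_{j=0}^d\varepsilon^{2j-d}\int_{Q_z}|D^jg|^2.\tag{14}$$
If $g$ has degree at most $l$ in the noise, the right side has degree at most $2l$.

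For an interval $I$ starting at $i$, let $A_I=(Z_I+Z_I')(y_i)$. For a single step, $A_{\{i\}}$ is exactly the summand in (10). To bound $A_B$, split according to the cell containing $y_a$, and apply (14) and Lemma 2. By (12) and (13),
$$\|A_B\|_*\le C\big(h^{1/2}\varepsilon^{s-1}+h\varepsilon^{s-2}\big)\omega\,\mathcal N_r(\varepsilon)^{1/2}\le Ch\varepsilon^{s-2}\omega\,\mathcal N_r(\varepsilon)^{1/2}.\tag{15}$$

Now suppose $B$ has more than one step, so that $h\le\varepsilon^2$. Let $I$ be a dyadic subinterval with halves $I_1,I_2$, and let $y,y'$ be the states at their starting indices. Since
$$Z_I'=Z_{I_1}'+Z_{I_2}'+DZ_{I_2}V_{I_1},$$
the defect $E_I=A_{I_1}+A_{I_2}-A_I$ is
$$E_I=Z_{I_2}(y')-Z_{I_2}(y)-DZ_{I_2}(y)V_{I_1}(y)+Z_{I_2}'(y')-Z_{I_2}'(y).$$
If $y\in Q_z$, Taylor's formula and (9) bound each component by
$$|E_{I,c}|\le C\,\Gamma_{I_1}(z)^2\sup_{[y,y']}\Big(|I||DZ_{I_2,c}|+|I||D^2Z_{I_2,c}|+|I|^{1/2}|DZ'_{I_2,c}|\Big).$$
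On a cell $Q_{z'}$, (14) bounds the square of the expression in parentheses by a function $g_{c,z'}\ge0$ of degree at most $4M+2$. This function involves no noise from before $I_2$. By (12),
$$\sum_c\mathbb Eg_{c,z'}\le C|I|^3\varepsilon^{2s-6}\omega^2\langle z'\rangle^2.$$
The segment $[y,y']$ meets only cells with $|z'-z|\le C\varepsilon\Gamma_{I_1}(z)$. Consequently,
$$E_{I,c}^2\le C\sum_{z,z'}\Big\langle\frac{z'-z}\varepsilon\Big\rangle^{-d-3}\,\mathbf 1\{y\in Q_z\}\ \Gamma_{I_1}(z)^{d+7}\ g_{c,z'}.$$

The three random factors depend respectively on the noise before $I_1$, within $I_1$, and after $I_1$. Replace the middle factor by its majorant from Lemma 4, and apply Lemma 2 to each term. Then sum over $c,z',z$, using $\langle z'\rangle\le\langle z\rangle\langle(z'-z)/\varepsilon\rangle$ and (13). This gives
$$\|E_I\|_*\le C|I|^{3/2}\varepsilon^{s-3}\omega\,\mathcal N_r(\varepsilon)^{1/2}.\tag{16}$$

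Finally, $\sum_{i\in B}A_{\{i\}}=A_B+\sum_IE_I$, where $I$ ranges over the dyadic subintervals with at least two steps. They satisfy $\sum_I|I|^{3/2}\le Ch^{3/2}\le Ch\varepsilon$. By (15) and (16), each block therefore contributes at most
$$Ch\omega\,\varepsilon^{s-2}\mathcal N_r(\varepsilon)^{1/2}$$
to the norm of the sum in (10). The sum of $h\omega$ over all blocks is bounded. Dividing by $M$ and squaring proves the lemma. ∎

## 6 Conclusion and Future Directions

The $r$-variable marginals of the noise determine the law of a smooth Langevin-like recursion to accuracy $\Theta(r^{-1/2})$, uniformly in the stepsize. Over unbounded times, the order of moment contraction that guarantees this is $\Theta(d)$.

Two questions remain. Theorem 2 has the correct dimension dependence but loses a logarithm, whereas Theorem 4 has no logarithm but does not track the dimension. We do not know whether one bound achieves both. We also do not know how far the smoothness in Assumption 3 can be reduced.

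## A Auxiliary Lemmas for Section 4.2

**Lemma 3.** *There is $\lambda>0$ such that, if $u$ depends only on the noise from index $l$ onwards, then*
$$[K_i\cdots K_{l-1}u]_j\le Ce^{-\lambda(l-i)\delta}[u]_j\qquad(1\le j\le n),$$
$$\|D^j\Delta_{l-1}u(x)\|_2\le C\sqrt\delta\,\langle x\rangle[u]_{j+1}\qquad(0\le j<n).$$

**Proof.** Let $\Psi_t$ be the composition of $t$ updates with independent noise. We first show that
$$\|\langle\Psi_t(x)\rangle\|_4\le C\langle x\rangle,\qquad\|D^j\Psi_t(x)\|_{4n/j}\le Ce^{-\lambda t\delta}\quad(1\le j\le n).\tag{17}$$

Consider case (b). Let $Y_t$ be a partial derivative of $\Psi_t$ of order $j$, and put $a=4n/j\in[4,4n]$. The chain rule gives
$$Y_{t+1}=DF_\eta(\Psi_t)Y_t+R_t.$$
Here $|R_t|\le C\sqrt\delta B_t$, and the conditional mean of $R_t$ has norm at most $C\delta B_t$. The variable $B_t$ is a sum of products $\prod_e|D^{j_e}\Psi_t|$ with $1\le j_e<j$ and $\sum_ej_e=j$. It is zero when $j=1$.

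Expanding $|\cdot|^a$ to second order, then using Assumption 4 and Young's inequality, gives for small $\delta$
$$\mathbb E|Y_{t+1}|^a\le(1-m\delta)\mathbb E|Y_t|^a+C\delta\,\mathbb EB_t^a.$$
By Hölder's inequality and induction on $j$, $\mathbb EB_t^a$ decays exponentially in $t\delta$. Hence so does $\mathbb E|Y_t|^a$. Since $x\cdot b(x)\le-m|x|^2+L|x|$, the same expansion gives
$$\mathbb E|\Psi_{t+1}|^4\le(1-m\delta)\mathbb E|\Psi_t|^4+C\delta.$$
This proves (17). In case (a), these inequalities hold with $1+C\delta$ in place of $1-m\delta$. Since $t\delta\le L$, we may take $\lambda=1$.

The first assertion now follows from the chain rule, the independence of $u$ and the preceding updates, and Hölder's inequality, as $1/4+j/(4n)\le1/2$. For the second, write
$$\Delta_{l-1}u=(1-\mathbb E_{l-1})\sqrt{2\delta}\int_0^1(Du)\circ\big(G+t\sqrt{2\delta}\,T_{\eta_{l-1}}\big)\ T_{\eta_{l-1}}\,dt,$$
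differentiate, and condition on $\eta_{l-1}$. ∎

**Lemma 4.** *For each $p\ge1$ there are constants $l,C$ with the following property. If $|I|\le1$ and the number of steps in $I$ is a power of two, then for every $z$ there is a function $g\ge\Gamma_I(z)^p$ which depends only on the noise in $I$, has degree at most $l$, and satisfies $\mathbb Eg\le C$.*

**Proof.** The deterministic part follows Davie [14]. For $R\ge1$, multiply the fields $V_i$ by a smooth cutoff. Choose it equal to one on the ball of radius $R+\sqrt d$ about $z$, and supported within distance one of that ball. The bounds (8) persist, uniformly in $R$.

For these fields and a dyadic subinterval $J\subset I$, put $V_J'=\sum_{l,i\in J,\ l<i}DV_i\,V_l$. Let $\Lambda_R\ge1$ be the least number such that, for every such $J$,
$$\|V_J\|_{C^2}\le a_J,\qquad\|V_J'\|_{C^1}\le a_J^2,\qquad a_J:=\Lambda_R|I|^{1/2}(|J|/|I|)^{2/5}.$$

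Fix an even integer $t>\max\{d,5\}$. By (8) and Burkholder's inequality, the derivatives of $V_J$ through order three have $L^{2t}$ norm at most $C|J|^{1/2}$ at each point. Those of $V'_J$ through order two have $L^t$ norm at most $C|J|$. Sobolev's inequality gives
$$\Lambda_R^{2t}\le g_R:=1+C\sum_J\frac{\|V_J\|_{W^{3,2t}}^{2t}+\|V_J'\|_{W^{2,t}}^t}{|I|^t(|J|/|I|)^{4t/5}}.$$
The function $g_R$ has degree at most $2t$, and
$$\mathbb Eg_R\le CR^d\sum_J(|J|/|I|)^{t/5}\le CR^d.$$

Consider a trajectory of the cut-off fields. For $J=[i,i')$, set
$$\mathcal E_J=y_{i'}-y_i-V_J(y_i)-V_J'(y_i).$$
We claim that $|\mathcal E_J|\le40a_J^3$ whenever $a_J\le1/40$. For single steps, $\mathcal E_J=0$. Otherwise, let $J_1,J_2$ be the halves, let $y,y'$ be their initial states, and put $a=a_{J_1}$. By induction,
$$|y'-y-V_{J_1}(y)|\le2a^2,\qquad|y'-y|\le2a.\tag{18}$$
Moreover,
$$\mathcal E_J-\mathcal E_{J_1}-\mathcal E_{J_2}=V_{J_2}(y')-V_{J_2}(y)-DV_{J_2}(y)V_{J_1}(y)+V_{J_2}'(y')-V_{J_2}'(y).$$
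The right side has norm at most $6a^3$. Since $86a^3\le40\cdot2^{6/5}a^3=40a_J^3$, the claim follows.

Halve $I$ until $a_J\le1/40$ or the intervals are single steps. This produces $N\le C\Lambda_R^{5/2}$ intervals, and the bounds (18) hold on them and on all their dyadic subintervals. Summing, every displacement within $I$ is at most
$$CNa_J\le C\Lambda_R^{5/2}|I|^{1/2}.$$
The second numerator in (9) is at most $C(Na_J)^2\le C\Lambda_R^5|I|$.

If $C\Lambda_R^5\le R$, the cutoff is therefore never active, and $\Gamma_I(z)\le R$. Thus
$$\mathbf 1\{\Gamma_I(z)>R\}\le CR^{-2t/5}g_R.$$
Choose $t$ so that also $2t/5>p+d$, and take $g=1+C\sum_RR^{p-2t/5}g_R$, summing over powers of two. Only finitely many terms are needed, because $\Gamma_I(z)$ is bounded for fixed $\delta$. ∎

**Lemma 5.** *There are constants $R_0,C$ such that $\overline{\mathbb E}_{R_0}\langle x_i\rangle^{2d+4}\le C$ for all $i\le k$.*

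**Proof.** Put $p=2d+4$. Divide time into intervals $I=[i,i')$ with $1/2<|I|\le1$ and a number of steps that is a power of two. Use a new frame on each, and let
$$\Gamma^*=\sup_{z\in\mathbb Z^d}\langle z\rangle^{-1/2}\Gamma_I(z).$$
By Lemma 4, $\overline{\mathbb E}_{R_0}(\Gamma^*)^{2p}\le C\sum_z\langle z\rangle^{-p}\le C$ for a suitable constant $R_0$.

In case (b), $G$ is $e^{-m\delta/2}$-Lipschitz for small $\delta$. On a complete interval, therefore,
$$|x_{i'}|\le e^{-m/4}\big(|x_i|+C\Gamma^*\langle x_i\rangle^{1/2}\big)+C\le e^{-m/8}|x_i|+C(\Gamma^*)^2.$$
Take $L^p(\nu)$ norms and iterate. On a final incomplete interval, padded with zero fields, the same bound holds with a constant in place of $e^{-m/8}$. That version also handles case (a), where the number of intervals is bounded. Apply this argument at each horizon up to $k$. ∎

## B Lower Bounds

We use the following consequence of hypercontractivity [21]. A polynomial $Q$ of degree at most $l$ in independent signs or standard Gaussians satisfies $\|Q\|_2\le3^l\|Q\|_1$.

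The next lemma adapts the correction argument of [19] to arbitrary alphabets. It uses a square function estimate of Bourgain [20], whose short proof we include.

**Lemma 6.** *Let $\nu$ have bounded density $\phi$ with respect to $q^{\otimes k}$, and put*
$$\epsilon^2=\sum_{0<|S|\le r}\|\phi_S\|_\infty^2.$$
*Some $r$-wise independent law is within $C_r\epsilon$ of $\nu$ in total variation, where $C_r$ depends only on $r$.*

**Proof.** Let $g$ have degree at most $r$. For $0\le\theta\le1$, the function $\sum_l\theta^lg^{(l)}$ is an average of conditional expectations of $g$. Interpolation in $\theta$ therefore gives $\|g^{(l)}\|_1\le C_r\|g\|_1$.

Let $A$ be a uniformly random set of indices. Then
$$\mathbb E[g^{(l)}\mid\eta_A]=\sum_{|S|=l}g_S\mathbf 1\{S\subset A\}.$$
In the signs encoding $A$, this is a polynomial of degree $l$ with top coefficients $2^{-l}g_S$. Hypercontractivity in those signs gives
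$$\mathbb E\Big(\sum_{|S|=l}g_S^2\Big)^{1/2}\le6^l\|g^{(l)}\|_1.$$
By Cauchy–Schwarz,
$$|\mathbb E_\nu g-\mathbb Eg|=\Big|\sum_{0<|S|\le r}\mathbb E[g_S\phi_S]\Big|\le\kappa\|g\|_1,\qquad\kappa=C_r\epsilon.$$
By Hahn–Banach, there is $h$ with $|h|\le\kappa$ and $\mathbb E[hg]=\mathbb E_\nu g-\mathbb Eg$ for all such $g$. The required law is $\big(\nu+(\kappa-h)q^{\otimes k}\big)/(1+\kappa)$. ∎

**Proof of Theorem 3.** Let $\gamma=\mathcal N(0,I)$. We first construct a law that matches its moments through order $r$ but concentrates near a lattice. The Fourier estimate is of the kind used in lattice smoothing [22].

Fix a large absolute constant $A$. By the Minkowski–Hlawka theorem, some lattice $\mathcal L$ has shortest nonzero vector of length $A\sqrt r$ and covolume at most $(CA\sqrt{r/d})^d$. Let $\mathcal L'=2\pi\mathcal L^*$. By comparing volumes, for $\kappa=cd/(A\sqrt r)$ the $\kappa$-neighborhood of $\mathcal L'$ occupies at most a quarter of each period.

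Let $g_0\ge0$ be smooth and $\mathcal L'$-periodic, with average one, supported within $\kappa/2$ of $\mathcal L'$. Its Fourier coefficients, indexed by $\mathcal L$, have modulus at most one. The projection of $e^{iw\cdot x}$ onto polynomials of degree at most $r$ has squared $L^2(\gamma)$ norm
$$e^{-|w|^2}\sum_{l\le r}\frac{|w|^{2l}}{l!}\le2^re^{-|w|^2/2}.$$
A packing bound and $d\le r$ give
$$\sum_{w\in\mathcal L\setminus\{0\}}e^{-|w|^2/4}\le\sum_{j\ge1}(2j+3)^de^{-j^2A^2r/4}\le e^{-A^2r/8}.\tag{19}$$
For large $A$, hypercontractivity now yields
$$\Big|\int Q\,(g_0-1)\,d\gamma\Big|\le0.01\,\|Q\|_{L^1(\gamma)}$$
for all polynomials $Q$ of degree at most $r$. Represent this functional by $h$ with $|h|\le0.01$, and set $g=(g_0-h+0.01)/1.01$.

The probability law $g\gamma$ matches the moments of $\gamma$ through order $r$. It gives mass at least $0.98$ to the $\kappa/2$-neighborhood of $\mathcal L'$. By Poisson summation and (19), $\gamma$ gives mass at most $0.26$ to the $\kappa$-neighborhood. Smoothing $g$ by the Ornstein–Uhlenbeck semigroup for a short time preserves the moments and changes the first mass arbitrarily little. We may thus assume that $g$ has bounded derivatives of every order. Gaussian integration by parts gives $\int D^lg\,d\gamma=0$ for $1\le l\le r$.

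Now write $x_k=\sum_ia_i\eta_i$, where $a_i=\sqrt{2\delta}(1-\delta)^{k-1-i}$. As $\delta\to0$ and $k\delta\to\infty$, we have $\sum_ia_i^2\to1$ and $p_k^\circ\to\gamma$. Put $\phi=g(x_k)/\mathbb Eg(x_k)$. For $0<|S|\le r$, the fundamental theorem of calculus in each coordinate of $S$ gives
$$\|\phi_S\|_\infty\le C_{d,r,g}\Big(|\mathbb ED^{|S|}g(x_k)|+\sqrt\delta\Big)\prod_{i\in S}a_i.$$
The expression in parentheses tends to zero. So the quantity $\epsilon$ in Lemma 6 tends to zero, and there are $r$-wise independent laws with $p_k\to g\gamma$ weakly.

Test against a $(2/\kappa)$-Lipschitz function $\chi$ with values in $[0,1]$, equal to one on the smaller neighborhood and zero outside the larger. Eventually $W_1(p_k,p_k^\circ)\ge\kappa/4$, which proves the theorem. Choosing instead a smooth cutoff with $|D^j\chi|\le C_{d,j}\kappa^{-j}$, and testing against $\kappa^s\chi$, proves that (3) is sharp as well. ∎

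**Proof of Theorem 5.**

*The recursion.* Let $q$ be uniform on the ball of radius $\sqrt{d+2}$, so that its covariance is $I$. On the unit sphere, start at $x_0=e_1$ and define
$$F_\eta(x)=\frac{x+a}{|x+a|},\qquad a=\delta e_1+\sqrt{2\delta}\,\eta.$$
Separating the mean from the centered part puts this in the form (1), with
$$b(x)=e_1-(d-1)x+b'(x),\qquad T_\eta(x)=\eta+T'_\eta(x).$$
Taylor expansion shows that, as $\delta\to0$,
$$b'(x)\to-(e_1\cdot x)x,\qquad T_\eta'(x)\to-(\eta\cdot x)x,$$
uniformly with all derivatives on the sphere. Extend $b'$ and $T'_\eta$ to $\mathbb R^d$ by evaluating at $x/|x|$ and multiplying by a fixed radial cutoff. Choose the cutoff supported in $1/2<|x|<2$ and equal to one on the sphere.

Assumptions 1 and 3 hold uniformly in small $\delta$. Furthermore,
$$v\cdot Db\,v\le-(d-C)|v|^2,\qquad\mathbb E|DT_\eta v|^2\le C|v|^2,$$
with $C$ absolute. This gives Assumption 4 with $m=1$ and $p=cd$ for large $d$.

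*The two invariant laws.* Each $F_\eta$ is a diffeomorphism of the sphere. If $\Pi_y$ denotes projection onto $y^\perp$, its inverse is
$$F_\eta^{-1}(y)=\sqrt{1-|\Pi_ya|^2}\;y-\Pi_ya.$$
For fixed small $\delta$, the chains driven by $F_\eta$ and by $F_\eta^{-1}$ have bounded transition densities, which are bounded below near the diagonal. Both therefore satisfy Doeblin's condition. Their invariant densities $\pi_\delta^+$ and $\pi_\delta^-$ are bounded above and away from zero. This proves assertion 1.

As $\delta\to0$, their generators converge on smooth functions to $\Delta_{\mathbb S}\pm(\Pi_xe_1)\cdot\nabla$. The unique stationary laws of these operators have densities proportional to $e^{\pm e_1\cdot x}$. Compactness proves assertion 3.

*A rule with independent output.* Write $\pi=\pi_\delta^-$, let $J_\eta$ be the Jacobian of $F_\eta$ on the sphere, and put
$$t(x,\eta)=J_\eta(x)\,\pi(F_\eta x)/\pi(x).$$
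Invariance of $\pi$ says that $\int t(x,\eta)\,q(d\eta)=1$. We choose the version of $\pi$ for which this holds everywhere.

Define the *tilted chain* by drawing $\eta_i$ from $t(x_i,\cdot)q$ and applying $F_{\eta_i}$. It also satisfies Doeblin's condition, since $t$ is bounded below. If $x_i\sim\pi$, a change of variables shows that $(x_{i+1},\eta_i)\sim\pi\otimes q$. By induction, the tilted chain started from $\pi$ emits exactly independent noise.

*Hiding the change of rule.* Let $\phi_\tau$ be the density of the noise when ordinary steps are used before index $\tau$ and tilted steps from $\tau$ onwards. Constants may now depend on $d,\delta,r$, but not on $k$. We claim that, for $0<|S|\le r$,
$$\|(\phi_\tau)_S\|_\infty\le Ce^{-c\operatorname{diam}(S\cup\{\tau\})}.\tag{20}$$

The marginal density of $\eta_S$ is obtained by composing Markov operators at the indices outside $S$ with at most $r$ uniformly bounded operators at the indices in $S$. Two neighboring points of $S\cup\{\tau\}$ are separated by at least $\operatorname{diam}(S\cup\{\tau\})/r$. Replace the Markov operators in that gap by projection onto their invariant law. Doeblin's condition bounds the error by the right side of (20).

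If the gap lies after $\tau$, the resulting expression does not depend on $\eta_{\max S}$, because the stationary tilted chain emits independent noise. If the gap lies before $\tau$, it does not depend on $\eta_{\min S}$, because the earlier steps carry no weight. In either case its $S$-component vanishes. This proves (20).

Finally, let $\phi$ be the average of $\phi_\tau$ over $0\le\tau<k/2$. By (20),
$$\|\phi_S\|_\infty\le\frac Ck\,e^{-c\operatorname{diam}S},\qquad\text{so}\qquad\sum_{0<|S|\le r}\|\phi_S\|_\infty^2\le\frac Ck.$$
Under the density $\phi$, at least the last $\lfloor k/2\rfloor$ steps are tilted, so the law of $x_k$ tends to $\pi_\delta^-$ in total variation. Lemma 6 makes the noise exactly $r$-wise independent at a cost of $O(k^{-1/2})$. This proves assertion 2. ∎
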